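# Reordering Buffer Management with Several Servers in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic on-line algorithm for reordering buffer management with $m$ servers and a buffer of size $k\ge 2$ that is $O(m^2\log k)$-competitive in every metric space. The algorithm has the same buffer size and the same number of servers as the optimum. We do not bound its running time. To our knowledge, for $m\ge2$ a ratio sublinear in $k$ was previously known only for the uniform metric (Azar et al., STACS 2014; Englert, Räcke, and Stotz, FOCS 2019). Together with known lower bounds, the result shows that the optimal deterministic ratio, in the worst case over metric spaces, is $(m\log k)^{\Theta(1)}$. The proof combines the extended cost of the work function with a multiscale estimate of how straight the servers' paths are.

## 1 Introduction

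**Problem statement and motivation.** A stream of $N$ items, each located at a point of a metric space $M$, is fed into a buffer with room for $k$ items. There are $m$ servers. In each step the algorithm picks a buffered item and a server, moves the server to the item, and removes the item. The next item of the stream, if there is one, takes the free slot. The cost is the total distance traveled. An on-line algorithm knows only the items that have entered its buffer.

For $m=1$ this is the reordering buffer problem [22, 12], and for $k=1$ it is the classical server problem [20]. The common generalization was proposed by Chan et al. [9]. It describes, for instance, several paint booths that share a holding area, or several disk heads that share a request queue.

Avigdor-Elgrabli and Rabani [2] obtained the ratio $O(\log k/\log\log k)$ for one server with non-uniform costs, that is, on a weighted star. They pointed out that the guarantees known for richer cost functions also involve the number of points or the length of the stream. This raises the question of whether a logarithmic dependence on $k$, with no dependence on the space, is a special feature of stars and of a single server. We show that it needs neither.

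**Our contribution.** We present a deterministic algorithm, *batch, sweep, relocate* (BSR), with competitive ratio $O(m^2\log k)$ for all $m\ge1$ and $k\ge2$ in every metric space (Theorem 4.1). There is no additive term if the servers start at a common point. We know of no earlier bound sublinear in $k$ even for two servers on a line or on a weighted star.

Every deterministic algorithm has ratio at least $m$ on a space with more than $m$ points: repeat each request of the construction in [20] $k$ times. The ratio is also $\Omega(\sqrt{\log k/\log\log k})$ already for one server on a uniform metric [1]. Our bound is thus within a polynomial of the best possible. We do not determine the right exponents, and we make no claim of computational efficiency.

The algorithm runs an artificial clock under which all buffered items age at the same rate, as the counters in [2] do. Each server has a home position, its *anchor*, and serves items by round trips from there. Two difficulties arise.

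The first is where to put the anchors. Heavy traffic at a point may mean that the optimum has a server there, or only that it is storing those items. We pass the point to a server algorithm once storing the items would have been expensive relative to the point's *extended cost*. This quantity limits the harm done by a wrong guess, and it dominates the distance to the nearest anchor. It also varies little along the path of each optimal server (Lemma 4.1).

The second is that a moving server can collect items for free at many distance scales at once. We may not charge its movement once per scale. Nor can we pass through an optimum with a smaller buffer, which loses a factor $\Omega(k)$ on the line [6, 7]. We show that an anchor moves almost straight and at almost constant speed, except in time windows whose total weight over all scales is $O(\log k)$ times its path length. In the straight windows BSR spares the items that the anchor is approaching and sweeps up those it has just passed.

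**Previous work.** For one server, the ratios $O(\log^2k)$ for uniform costs [22] and $O(\log k)$ for non-uniform costs [13] preceded [2]. For uniform costs they were followed by $O(\sqrt{\log k})$ [1] and, with randomization, $O(\log\log k)$ [3]. On $n$ evenly spaced points of a line the ratio $O(\log n)$ is known [14]. On general $n$-point spaces there is a randomized $O(\log k\log n)$ bound [12, 10] and a deterministic $O(\log A+\min\{\log n,\log k\})$ bound, where $A$ is the aspect ratio [17].

For several servers on the uniform metric, Azar et al. [4] gave a randomized $O(\sqrt k\log m)$ bound. Englert, Räcke, and Stotz [11] improved it to $O(\log m\,(\log m+\log\log k))$. In other spaces one can ignore the buffer, which loses a factor $O(k)$, and run a server algorithm. This gives $O(mk)$ deterministically [19], and $O(k\log^2m)$ with the randomized algorithm of the preprint [21]. Server problems with delay or time windows [5, 15, 23] are related. They have no capacity constraint, and the cited bounds for general spaces depend on the space or on the number of requests.

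Several of our ingredients come from earlier work. The extended cost, its duality lemma, and the potential in Lemma 4.1 are due to Koutsoupias and Papadimitriou [19] (see also [18]). Discounting the movement term in the work function algorithm goes back to Burley [8]. Round trips from a backbone path appear in [6]. Touitou [23] moves a single server toward concentrated delay. Offsetting the algorithm's waiting against that of the optimum underlies [12]. Our multiscale estimate is in the spirit of Jones's traveling salesman theorem [16], but it is proved directly.

## 2 Preliminaries

We assume that all servers start at one point $o$. Otherwise we first gather them, which only adds a term independent of the stream. We embed $M$ isometrically in a normed space and write $|x-y|$ for distances. The algorithm is described by walks in this space. A real server goes directly from one of its items to the next, which costs no more. We identify an item with its location. Logarithms are binary, and $O(\cdot)$ hides absolute constants.

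A *configuration* is a multiset of $m$ points of $M$, and $|X-Y|$ is the minimum cost of a matching between configurations $X$ and $Y$. The *work function* $w(X)$ of a sequence of requests is the least cost of starting at $o$, serving the requests in order, and ending in $X$. It is 1-Lipschitz. Appending a request $x$ turns it into
$$w^x(X)=\min_{y\in X}\{w(X-y+x)+|x-y|\}\ \ge\ w(X),$$
with equality if $x\in X$. Define
$$\Delta_w(x)=\max_X\{w^x(X)-w(X)\},\qquad \mu_w(x)=\min_X\Big\{w(X)-\sum_{y\in X}|x-y|\Big\}.$$
The *extended cost* $\Delta_w$ is 2-Lipschitz and vanishes at the last request. The function $\mu_w$ is $m$-Lipschitz and is monotone in $w$.

The duality lemma of [19] states that a configuration attaining $\mu_w(x)$ also attains $\mu_{w^x}(x)$ and $\Delta_w(x)$. Hence
$$\Delta_w(x)=\mu_{w^x}(x)-\mu_w(x).\tag{2.1}$$

Every $X$ satisfies $w(X)=w(Y)+|X-Y|$ for some $Y$ made up of $o$ and requested points. So all the extrema over configurations that we use are attained, even if $M$ is infinite.

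## 3 The BSR Algorithm

The clock starts at 0. Serving items and refilling the buffer take no time. We write $\mathrm{in}(r)$ and $\mathrm{out}(r)$ for the times at which item $r$ enters and leaves the buffer, and we call $[\mathrm{in}(r),\mathrm{out}(r)]$ its *life*. An item is *present* on an interval that is contained in its life. At most $k$ items are present on an interval of positive length.

Server $i$ has an anchor $a_i(t)$, with $a_i(t)=o$ for $t\le0$. Let $\mathrm{tour}_i(S,t)$ be the length of a shortest closed walk from $a_i(t)$ through a set $S$. The algorithm also builds a sequence of *requests*, initially empty. We write $w$ for its current work function and $\Delta$ for $\Delta_w$. Let $b=\gamma m$, where $\gamma\ge1$ is an absolute constant fixed at the end.

A *level* is a number $h=2^z$ with $z\in\mathbb Z$. A *tick* is a pair $(h,t)$ with $t\in h\mathbb Z$, and it takes place at time $t$. Put $D_i(h,t)=|a_i(t)-a_i(t-h)|$. We need four definitions.

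* An item $r$ is *covered* at $(h,t)$ if $|r-a_i(t)|<D_i(h,t)/4$ for some $i$.
* An item $r$ is *ripe* at $(h,t)$ if $\mathrm{in}(r)\le t-h$, unless it is covered at $(h,t)$ and not covered at $(h,t-h)$.
* A buffered item $r$ is a *candidate* for anchor $i$ at $(h,t)$ if some $s\in[t-2h,t-h]$ satisfies $\mathrm{in}(r)\le s$ and $|r-a_i(s)|\le D_i(h,t)/4$.
* An item $r$ that has already been served *supports* a point $x$ if $|r-x|\le\Delta(x)/(100m)$ and $\Delta(x)$ has stayed within a factor 2 of its current value ever since $r$ entered. The *credit* of $x$ at time $t$ is the sum of $t-\mathrm{out}(r)$ over its supporters.

The algorithm applies the following rules until all items are served.

**Rule 0.** A buffered item located at an anchor is served at once.

**Rule 1 (batch).** At tick $(h,t)$, while some nonempty set $S$ of ripe buffered items has $\mathrm{tour}_i(S,t)\le h|S|$ for some $i$, serve $S$ by that tour.

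**Rule 2 (sweep).** Next, at the same tick and for each $i$ in turn, serve from anchor $i$ an inclusion-maximal set $S$ of its candidates with $\mathrm{tour}_i(S,t)\le25D_i(h,t)$.

**Rule 3 (relocate).** Suppose the anchors are at rest in configuration $X$, and the location $x$ of some item seen so far has $\Delta(x)>0$ and credit at least $(b^2\log k)\Delta(x)$. Then issue the request $x$, of *size* $\Delta(x)$, and replace $w$ by $w^x$. Choose $X'$ minimizing $w(X')+\frac12|X-X'|$. Move the anchors to $X'$ along a minimum cost matching, one at a time, on straight segments, at speed $k$.

At a single time, Rule 0 comes first, then the ticks by increasing level, then Rule 3. Rules 0–2 also apply while the anchors move. After the last service the anchors complete their move and stop. Each $a_i$ is $k$-Lipschitz. We denote its length by $P_i$, and put $P=\sum_iP_i$.

**FACT 3.1.** *If all items of a set $S$ are present on an interval $J$, then*
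$$|J|\cdot|S|\le16\max_{u\in J}\min_i\mathrm{tour}_i(S,u).$$

*Proof.* Assume $|J|>0$ and $S\neq\emptyset$. Take the level $h\in(|J|/8,|J|/4]$. Two consecutive ticks of this level lie in $[\min J+h,\min J+3h)$, and each item of $S$ is ripe at one of them at least. So at one of these ticks half of $S$ is ripe. This half is not served, so every anchor's tour through it is longer than $h|S|/2$. ■

**FACT 3.2.** *When the anchors are at rest, every $x\in M$ is within distance $2\Delta(x)$ of an anchor.*

*Proof.* By Rule 3 and the triangle inequality, the anchor configuration $X$ satisfies $w(Z)\ge w(X)-\frac12|X-Z|$ for all $Z$. This also holds initially. For the point $y\in X$ that attains $w^x(X)$ we get $w^x(X)\ge w(X)+\frac12|x-y|$. ■

**FACT 3.3.** *Let a request $x$ of size $\delta$ be issued before a request $x'$ of size $\delta'$, but after some supporter of the request $x'$ has entered. Then $|x-x'|\ge\max\{\delta,\delta'\}/10$. In particular, no item supports two requests.*

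*Proof.* Just after $x$ is issued, $\delta'/2\le\Delta(x')\le2|x-x'|$. Just before, $\delta\le\Delta(x')+2|x-x'|\le2\delta'+2|x-x'|\le10|x-x'|$. A common supporter would give $|x-x'|\le(\delta+\delta')/100$. ■

The algorithm is well defined. A tick of level $h$ can serve something only if a buffered item is within $3kh$ of an anchor. So such ticks can accumulate only from the left, at a time when an anchor reaches an item, and there is always a first next action. By Fact 3.3 there are at most $N$ requests. Once the anchors have stopped, Rule 1 serves each buffered item at a sufficiently high level.

## 4 Competitive Analysis

Fix an optimal solution OPT. Let its $j$-th server travel distance $\ell_j$, so that $C_{\rm OPT}=\sum_j\ell_j$. We let OPT perform its $n$-th service together with the $n$-th service of BSR, and write $\mathrm{opt}(r)$ for the time at which it serves $r$. The two buffers have equal size, so items enter both at the same moment, and $\mathrm{in}(r)\le\mathrm{opt}(r)$.

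**PROPOSITION 4.1.** $\sum_r(\mathrm{out}(r)-\mathrm{opt}(r))^+=\sum_r(\mathrm{opt}(r)-\mathrm{out}(r))^+$.

*Proof.* The two solutions have the same multiset of service times. ■

Denote the common value by $E$. We use the right-hand sum to pay for actions of BSR, and we bound the left-hand sum. The analysis has three parts.

**Part 1: the anchors.** Let $Y=\{y_1,\dots,y_m\}$ be the current configuration of OPT, and let $\omega$ be the final value of $w(Y)$. Let $\delta_1,\delta_2,\dots$ be the sizes of the requests.

**LEMMA 4.1.** *We have $\sum_n\delta_n\le2m\omega$ and $P\le4m\omega$. For each $j$, the total variation of $\Delta(y_j)$ over the run is at most $2\omega+(2m+4)\ell_j$.*

*Proof.* The first bound is the argument of [19]. The potential $\Psi(w)=\min_X\{m\,w(X)+\sum_{y\in X}\mu_w(y)\}$ starts at 0 and ends at most at $2m\omega$. Let $X$ attain $\Psi(w^x)$. Some $y\in X$ has $w^x(X)=w^x(X-y+x)+|x-y|$. Since $\mu$ is $m$-Lipschitz, $X-y+x$ also attains $\Psi(w^x)$. Using this configuration to bound $\Psi(w)$, we get from (2.1) that $\Psi(w^x)-\Psi(w)\ge\Delta_w(x)$.

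Let $w_n$ be the work function after the $n$-th request, and let $X_n$ be the configuration then chosen. By Rule 3,
$$\tfrac12|X_{n-1}-X_n|\le w_n(X_{n-1})-w_n(X_n)\le\delta_n+w_{n-1}(X_{n-1})-w_n(X_n).$$
Summing gives $P\le2\sum_n\delta_n$.

By (2.1), $\Delta(y_j)$ is the difference of $\mu_{w^{y_j}}(y_j)$ and $\mu_w(y_j)$. Both terms start at 0. Both end at most at $w^{y_j}(Y)=\omega$. Neither decreases when a request is issued. As functions of $y_j$ they are Lipschitz with constants $m+2$ and $m$. So requests raise them by at most $\omega+(m+2)\ell_j$ and $\omega+m\ell_j$ in total. The moves of $y_j$ change $\Delta(y_j)$ by at most $2\ell_j$ in total. ■

**LEMMA 4.2.** $\omega\le43\,C_{\rm OPT}+2E/(b^2\log k)$.

*Proof.* The moves of OPT raise $w(Y)$ by at most $C_{\rm OPT}$. A request $x$ of size $\delta$ raises it by at most $\min\{\delta,\,2\min_j|x-y_j|\}$.

Suppose that OPT has not yet served any supporter of $x$. Then $(b^2\log k)\delta$ is at most the sum of $\mathrm{opt}(r)-\mathrm{out}(r)$ over the supporters. By Fact 3.3, such requests contribute at most $E/(b^2\log k)$ in total.

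Otherwise some server of OPT has served a supporter of $x$. Follow this server, along straight segments, from that supporter until it has traveled $\delta/40$ or the request is issued. Let $\lambda$ be the length of this piece of its path. In both cases the increase of $w(Y)$ is at most $40\lambda+\delta/(50m)$.

If the pieces of two requests $x,x'$ overlapped, Fact 3.3 would apply to them, and yet $|x-x'|\le(\frac1{100}+\frac1{40})(\delta+\delta')$. So the pieces are disjoint. Altogether,
$$\omega\le41\,C_{\rm OPT}+\frac1{50m}\sum_n\delta_n+\frac E{b^2\log k}.$$
By Lemma 4.1 the middle term is at most $\omega/25$. ■

**Part 2: items that wait near a resting optimal server.** For each anchor $i$ and each server $j$ of OPT, partition the items served by $j$, in service order, into consecutive *groups*. A group that starts with item $r_0$ has *radius* $\rho=|r_0-a_i(\mathrm{opt}(r_0))|$. It is extended as long as, since the service of $r_0$, server $j$ has traveled at most $\rho/(1000m)$ and anchor $i$ has traveled at most $\rho/100$. Its *span* $[p,q]$ runs from its first to its last service time in OPT.

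Throughout the span, every item of the group is at distance between $0.98\rho$ and $1.02\rho$ from $a_i$, and the tour from $a_i$ through the group has length at most $3\rho$.

Let $B_i$ be $P_i$ plus the sum of the radii of all groups of anchor $i$. The last group of a pair $(i,j)$ has radius at most $\ell_j+P_i$. For every other group, one of the two travel limits is exceeded by the time the next group starts. Hence $B_i=O(m\,C_{\rm OPT}+mP_i)$, and by Lemma 4.1,
$$\sum_iB_i=O(m^2)\,(C_{\rm OPT}+\omega).\tag{4.1}$$

Let $r$ belong to a group of anchor $i$ with span $[p,q]$. There are three cases.

* If $\mathrm{in}(r)\le p$, call $r$ *early*. Set $\mathrm{ref}_i(r)=p$ and $\mathrm{lag}_i(r)=(\mathrm{out}(r)-p)^+$.
* If $\mathrm{in}(r)>p$ and $\mathrm{out}(r)>q$, call $r$ *overdue*. Set $\mathrm{ref}_i(r)=q$ and $\mathrm{lag}_i(r)=\mathrm{out}(r)-\mathrm{in}(r)$.
* Otherwise the life of $r$ lies in the span, and we call $r$ *$i$-inner*.

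Early and overdue items are *$i$-outer*. They satisfy $\mathrm{in}(r)\le\mathrm{ref}_i(r)$ and
$$(\mathrm{out}(r)-\mathrm{opt}(r))^+\le\mathrm{lag}_i(r),\qquad|\mathrm{out}(r)-\mathrm{ref}_i(r)|\le\mathrm{lag}_i(r)+(\mathrm{opt}(r)-\mathrm{out}(r))^+.\tag{4.2}$$

Let $G_i$ be the total lag of the $i$-outer items. Call an item *inner* if it is $i$-inner for every $i$, and let $U$ be the total length of the lives of the inner items. Then
$$E\le U+\sum_iG_i.\tag{4.3}$$

**LEMMA 4.3.** $U=O(bm\log k)\,(C_{\rm OPT}+\omega)$, *with a constant independent of $\gamma$.*

*Proof.* Call a time *quiet* if the anchors are at rest and no service or request takes place. The anchors move for a total time of $P/k$. So the lives that have no quiet time in their interior contribute at most $P$.

Fix a server $j$ of OPT. The pair $(y_j,w)$ passes through a finite sequence of states, some of zero duration. Split this sequence greedily into *epochs*. The *scale* $d$ of an epoch is the value of $\Delta(y_j)$ in its first state. The epoch lasts as long as $y_j$ has traveled at most $d/(1000m)$ and $\Delta(y_j)$ stays in $[0.9d,1.1d]$.

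The sum of the scales is at most $1000m\ell_j$ plus 11 times the variation of $\Delta(y_j)$. By Lemma 4.1, the sum over all servers is $O(m)(C_{\rm OPT}+\omega)$.

For each remaining inner item $r$, choose a quiet time $u$ in the interior of its life. Assign $r$ to the epoch at time $u$ of the server $j$ that serves it in OPT. It suffices to show that the lives assigned to an epoch of scale $d$ have total length $O(bd\log k)$. We derive two bounds on the assigned items.

Let $i$ be the anchor nearest to $r$ at time $u$, and let $\rho$ be the radius of the group of $r$ for this anchor. At time $u$ we have $|r-y_j|\le\rho/(1000m)$. Fact 3.2 gives $0.98\rho\le2\Delta(r)\le2.2d+\rho/250$, so $\rho\le3d$. Also $\rho>0$, by Rule 0.

Assigned items that are present together with $r$ on an interval $J$ of positive length are also $i$-inner. They therefore belong to the same group as $r$, and Fact 3.1 gives the first bound:
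$$\text{at most }\min\{k,\,144d/|J|\}\text{ assigned items are present on }J.\tag{4.4}$$

Every assigned item $x$ is within $4d/(1000m)$ of $y_j$ throughout the epoch. So $\Delta(x)$ stays in $[0.8d,1.2d]$, and all assigned items are within $\Delta(x)/(100m)$ of $x$. Let $p$ be the time at which the epoch starts, and let $q$ be the supremum of its quiet times. At each of these quiet times, the assigned items that entered after $p$ and have been served all support one another. Rule 3 does not fire then. Passing to the limit gives the second bound:
$$\sum_{r\text{ assigned},\ \mathrm{in}(r)>p}(q-\mathrm{out}(r))^+\le1.2\,b^2d\log k.\tag{4.5}$$

Consider an assigned item whose life has length in $[h,2h)$, where $h$ is a level. If $\mathrm{in}(r)>p$ and $\mathrm{out}(r)\le q-bh$, this length is at most $2(q-\mathrm{out}(r))/b$. By (4.5), all such items together contribute $O(bd\log k)$.

Otherwise its life lies in $[p-2h,p+2h]$ or in $[q-(b+2)h,q+2h]$. It then contains one of $O(b)$ intervals of the form $[nh/2,(n+1)h/2]$ with $n\in\mathbb Z$. By (4.4), these items contribute
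$$O(b)\sum_{h\le288d}\min\{kh,288d\}=O(bd\log k).\qquad■$$

**Part 3: the outer items.** Until the end of Lemma 4.8 we fix an anchor $i$, and we drop the index from $a$, $D$, tour, ref, and "outer".

An $i$-inner item is never a candidate for anchor $i$. If it were, then $[s,t]$ would lie in its span, so $0.98\rho\le D(h,t)/4\le\rho/400$. This forces $\rho=0$, and Rule 0 would have served the item on entry.

The early items of a group form a *bundle*, and so do its overdue items. The items of a bundle $\beta$ share a reference time $\mathrm{ref}(\beta)$. We give $\beta$ the *cost* $c(\beta)=3\rho$, which bounds $\mathrm{tour}(\beta,\mathrm{ref}(\beta))$. The costs of all bundles sum to at most $6B_i$.

We measure the path of the anchor at a given resolution in two ways. First, let $\Lambda(\eta)$ be the infimum of the lengths of continuous curves $\pi$ with $|\pi(u)-a(u)|\le\eta$ for all $u\in\mathbb R$.

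Second, put $\psi(x,T)=(T+x)\ln(1+x/T)$ and $F([s,u])=\psi(|a(u)-a(s)|,\,u-s)$. The function $\psi$ is increasing in $x$, and it is subadditive by the log-sum inequality. So subdividing an interval cannot lower the sum of $F$. Let $\Phi(\eta)$ be the infimum of $\sum_JF(J)$ over locally finite partitions of $\mathbb R$ into intervals (*cells*) $J$ of length at most $\eta$.

Both $\Lambda$ and $\Phi$ are nonincreasing. Since $a$ is $k$-Lipschitz and $\psi(x,T)\le x(1+\ln(1+x/T))$,
$$0\le\Lambda\le P_i,\qquad0\le\Phi\le O(\log k)\,P_i.$$

Let $\epsilon\le1/160$ be a sufficiently small absolute constant. For each level $h$, choose a curve $\pi_h$ and a partition $\Pi_h$ that attain $\Lambda(\epsilon h)$ and $\Phi(\epsilon h)$ up to additive errors. We choose them so that these errors sum, over all levels, to at most $P_i$. Write $|\pi_h|$ for the length of $\pi_h$. By telescoping, for $R\ge2$,
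$$\sum_h\big(|\pi_h|-\Lambda(Rh)\big)=O(\log R)\,P_i.\tag{4.6}$$

To *shortcut* $\pi_h$ on an interval $J$ is to replace that part of it by a straight segment. By convexity, the new part stays within $\epsilon h+k|J|$ of $a$.

The *window* $W$ of a tick $(h,t)$ is the smallest union of cells of $\Pi_h$ that contains $[t-4h,t+4h]$. The windows of one level split, according to $t/h$ modulo 9, into nine families of disjoint intervals. Let $L$ be the length of $\pi_h$ on $W$. The *weight* of the tick is $L+h$. Its three *defects*, all nonnegative, are
$$e_1=L-|\pi_h(\max W)-\pi_h(\min W)|,$$
$$e_2=\sum_{\text{cells }J\subseteq W}F(J)-F(W),$$
$$e_3=\sum_{\beta:\ \mathrm{ref}(\beta)\in W,\ c(\beta)\ge\epsilon h}\min\{c(\beta),kh\}.$$
They measure bending, change of speed, and work that OPT does away from the anchor. The tick is *rough* if $e_1+e_2+e_3\ge\epsilon(L+h)$.

**LEMMA 4.4.** *The defects of all ticks sum to $O(\log k)B_i$. Hence so do the weights of the rough ticks.*

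*Proof.* Shortcutting $\pi_h$ on disjoint windows gives a curve within $10kh$ of $a$. So the defects $e_1$ of level $h$ sum to at most $9(|\pi_h|-\Lambda(10kh))$, and (4.6) applies.

Merging the cells within disjoint windows gives cells of length at most $9h$. So the defects $e_2$ of level $h$ sum to at most $9(\sum_{J\in\Pi_h}F(J)-\Phi(9h))$. The ratio of $9h$ to $\epsilon h$ is constant, so over all levels this telescopes to $O(\sup\Phi+P_i)=O(\log k)P_i$.

A bundle contributes to $e_3$ in at most nine windows per level, and $\sum_{h\le c/\epsilon}\min\{c,kh\}=O(c\log k)$. ■

A tick is *straight* if it is not rough and $h\le100L$. Its *pace* is $\sigma=Lh/|W|$. Then $L\le9\sigma$ and $h\le900\sigma$, so its weight is $O(\sigma)$.

**LEMMA 4.5.** *At a straight tick, for all $s,u\in W$,*
$$\Big|\,|a(u)-a(s)|-\sigma\,|u-s|/h\,\Big|\le\sigma/100.$$
*Moreover, $\sigma\le2kh$ and $e_3\le\sigma/100$, and every bundle with reference time in $W$ costs at most $\sigma/100$.*

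*Proof.* In this proof $O(\cdot)$ does not depend on $\epsilon$. All three defects are $O(\epsilon L)$. Let $W=[p,q]$, and let $\lambda(u)$ be the length of $\pi_h$ on $[p,u]$. On a subinterval of $W$, the length of $\pi_h$ exceeds the distance between its endpoints by at most $e_1$. Therefore
$$|a(u)-a(s)|=|\lambda(u)-\lambda(s)|\pm O(\epsilon L).\tag{4.7}$$

Let $u\in(p,q)$ be an endpoint of a cell. Put $x_1=|a(u)-a(p)|$, $x_2=|a(q)-a(u)|$, $T_1=u-p$, and $T_2=q-u$. Let $x=x_1+x_2$ and $T=T_1+T_2$. Then
$$e_2\ \ge\ \psi(x_1,T_1)+\psi(x_2,T_2)-\psi(x,T)\ \ge\ \frac{2\,(x_1-xT_1/T)^2}{T+x}.$$
The second step is Pinsker's inequality. Indeed, the middle expression is $T+x$ times the relative entropy of $\big(\frac{T_1+x_1}{T+x},\frac{T_2+x_2}{T+x}\big)$ with respect to $\big(\frac{T_1}T,\frac{T_2}T\big)$.

We have $T+x=O(L)$, and $x=L\pm O(\epsilon L)$ by (4.7). It follows that $\lambda(u)=\sigma(u-p)/h\pm O(\sqrt\epsilon L)$. This extends to all $u\in W$, because $\lambda$ is monotone and cells have length at most $\epsilon h$. With (4.7), it gives the first claim for small $\epsilon$.

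In particular, $0.99\sigma\le D(h,t)\le kh$. For small $\epsilon$, both $e_3$ and $\epsilon h$ are at most $\sigma/100$, which is less than $kh$. The claim about bundles now follows from the definition of $e_3$. ■

Let $V=V(h,t)$ be the set of outer items that are present on $[t-h,t]$ and have their reference time in $W$.

**LEMMA 4.6.** *At every tick, $h|V|\le64L+32e_3$. At a straight tick, $\mathrm{tour}(V,t)\le17\sigma$. A tick that is not rough is straight if $V\ne\emptyset$ or if the anchor has a candidate.*

*Proof.* For the first two claims, assume $V\ne\emptyset$. If a bundle with reference time in $W$ costs at least $kh$, then $h|V|\le kh\le e_3$. By Lemma 4.5, this does not happen at a straight tick.

Otherwise, for $u\in W$, consider the following closed walk. Step from $a(u)$ to $\pi_h(u)$, traverse $\pi_h$ over $W$ in both directions, and step back. On the way, for each bundle $\beta$ that meets $V$, step over to $a(\mathrm{ref}(\beta))$, tour the bundle, and return. This shows that
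$$\mathrm{tour}(V,u)\le2L+e_3+5\epsilon h|V|.$$
Fact 3.1 now gives the first claim. The second follows for small $\epsilon$, since $2L\le(16+4\epsilon)\sigma$.

Suppose the tick is not rough. If $V\neq\emptyset$, then $h\le64L+32\epsilon(L+h)$. A candidate is present on $[t-h,t]$, and throughout $W$ it is within $\frac54(L+2\epsilon h)$ of the anchor. So if there is one, Fact 3.1 gives $h\le40(L+2\epsilon h)$. In both cases $h\le100L$. ■

Call a straight tick *stray* if the anchor's sweep serves an item outside $V$. Call a tick *marked* if it is rough or stray, and let $K_i$ be the total weight of the marked ticks. Let $E_i$ be the sum of $(\mathrm{opt}(r)-\mathrm{out}(r))^+$ over the items swept by anchor $i$. Then $\sum_iE_i\le E$.

The next lemma is the main step of this part. It shows that a stray sweep reveals a long wait, a loop in the anchor's path, or a detour of OPT.

**LEMMA 4.7.** *For every $Q\ge1$, with constants independent of $Q$,*
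$$K_i\le O(\log(Qk))\,B_i+O(1/Q)\,(G_i+E_i).$$

*Proof.* By Lemma 4.4, it suffices to bound the sum of the paces of the stray ticks. For each stray tick $(h,t)$, fix a swept item $r\notin V$ and a time $s\in[t-2h,t-h]$ that makes it a candidate. Then $r$ is outer, $\mathrm{ref}(r)\notin W$, and $|r-a(s)|\le0.26\sigma$.

*Case 1: $|t-\mathrm{ref}(r)|\ge Qkh$.* Then $\sigma\le2|\mathrm{out}(r)-\mathrm{ref}(r)|/Q$. Each item is served once, so by (4.2) these paces sum to at most $2(G_i+E_i)/Q$.

*Case 2: some $u\notin W$ satisfies $|u-t|\le3Qkh$ and $|a(u)-a(s)|\le0.8\sigma$.* Let $J$ be the interval between $s$ and $u$. It contains a subinterval of $W$ of length $2h$. By Lemma 4.5, for small $\epsilon$, the curve $\pi_h$ has length at least $1.9\sigma$ on this subinterval. Its values at the two ends of $J$ are at most $0.9\sigma$ apart. So shortcutting on $J$ saves at least half of the length on $J$.

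Fix a level, and let $\lambda$ be the length of $\pi_h$ on the union of the intervals $J$ of this level. Every time lies in at most nine windows, so $1.9\sum\sigma\le9\lambda$. A minimal subfamily with the same union splits into two families of disjoint intervals, and one of these carries length at least $\lambda/2$.

Shortcutting on that family saves at least $\lambda/4$. The result is within $5Qk^2h$ of $a$, because $|J|\le4Qkh$. Hence $\lambda\le4(|\pi_h|-\Lambda(5Qk^2h))$. By (4.6), the paces in Case 2 sum to $O(\log(Qk))P_i$.

*Case 3: neither of the above.* The time $u=\mathrm{ref}(r)$ fails the condition of Case 2, so $|r-a(\mathrm{ref}(r))|>\sigma/2$. The bundle $\beta$ of $r$ therefore has $c(\beta)\ge\sigma\ge h/900$.

Fix $\beta$ and $h$, and consider two such ticks with $|t-t'|\ge7h$. Then $s'\notin W$ and $|s'-t|\le3Qkh$, and the same holds with the roles exchanged. Since Case 2 fails for both ticks, $|a(s)-a(s')|>0.8\max\{\sigma,\sigma'\}$. Consequently $|r-r'|>0.28\max\{\sigma,\sigma'\}$.

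Take the ticks in one class of $t/h$ modulo 7, and restrict the tour of $\beta$ to their items. The step that leaves each such item has length at least $0.28\sigma$. So the paces for $\beta$ and $h$ sum to at most $25c(\beta)$. They also sum to at most $6Qk^2h$, because at most $2Qk+1$ ticks are involved. Finally,
$$\sum_{h\le900c(\beta)}\min\{25c(\beta),\,6Qk^2h\}=O(\log(Qk))\,c(\beta),$$
and we sum over the bundles. ■

**LEMMA 4.8.** *Both $G_i$ and the total cost of the sweeps of anchor $i$ are $O(K_i+B_i\log k)$.*

*Proof.* We first show that *at an unmarked tick the sweep serves every candidate*. If there is a candidate, the tick is straight and the swept set lies in $V$. By Lemma 4.5, each candidate is within $2.27\sigma$ of $a(t)$. Adding one to the swept set gives a tour of length at most $17\sigma+4.54\sigma<25D(h,t)$. So a maximal set omits none.

Now let $r$ be an outer item with $\mathrm{out}(r)>\mathrm{ref}(r)$. Choose the tick $(h,t)$ with
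$$2h<\mathrm{out}(r)-\mathrm{ref}(r)\le4h,\qquad\mathrm{ref}(r)\in[t-2h,t-h).$$
Then $r\in V$ and $\mathrm{out}(r)>t$. If this tick were unmarked, it would be straight, and Lemma 4.5 would give $|r-a(\mathrm{ref}(r))|\le\sigma/100$. Thus $r$ would be a candidate that is not served. So the tick is marked, and by Lemmas 4.6 and 4.4,
$$\sum_{r\text{ outer}}(\mathrm{out}(r)-\mathrm{ref}(r))^+\le\sum_{\text{marked}}4h|V|=O(K_i+B_i\log k).$$

The rest of $G_i$ is the time that overdue items wait before the end $q$ of their span. In a group of radius $\rho$, at most $k$ overdue items enter before $q$. By Fact 3.1, the $n$-th earliest has $q-\mathrm{in}(r)\le48\rho/n$. These times sum to $O(B_i\log k)$, which completes the bound on $G_i$.

A sweep costs at most $25D(h,t)\le25(L+h)$, so the sweeps at marked ticks cost $O(K_i)$. Suppose that an unmarked tick sweeps an item $r$, which is a candidate by virtue of time $s$. The tick is straight and $r\in V$, so $|a(s)-a(\mathrm{ref}(r))|\le0.27\sigma$. By Lemma 4.5, $|s-\mathrm{ref}(r)|\le0.28h$.

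Take the tick $(h/4,t')$ with $\mathrm{ref}(r)\in[t'-h/2,t'-h/4)$. Then $t-3h<t'<t$ and $D(h/4,t')\ge0.24\sigma$. So $r$ was a candidate at this earlier tick and was not served. That tick is therefore marked. Its weight is at least $0.24\sigma$, and it is chosen by at most three ticks $(h,t)$. Hence the sweeps at unmarked ticks also cost $O(K_i)$. ■

It remains to pay for Rule 1. Here the anchors interact, because one anchor can make an item ripe just as another is approaching it.

**LEMMA 4.9.** *The total cost of Rule 1 is*
$$O\Big(U+E+mP\log k+\sum_i(G_i+K_i+B_i\log k)\Big).$$

*Proof.* Charge $h$ to each item $r$ that Rule 1 serves at a tick $(h,t)$. Its life has length at least $h$, so the inner items are charged at most $U$. For any other item, fix an anchor $i$ for which it is $i$-outer. By (4.2), the items with $|t-\mathrm{ref}_i(r)|\ge h/8$ are charged at most $8(E+\sum_iG_i)$.

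Each remaining item lies in the set $V(h,t)$ of its anchor. By Lemmas 4.6 and 4.4, the charges at the marked ticks of anchor $i$ total $O(K_i+B_i\log k)$.

Consider a tick that is unmarked for $i$ and has such an item $r$. It is straight for $i$, and its items in $V$ are charged $O(\sigma)$. By Lemma 4.5, $|r-a_i(t)|\le0.15\sigma$, so $r$ is covered at $(h,t)$. Since $r$ is ripe, it is also covered at $(h,t-h)$, by some anchor $i'$.

Suppose that $a_{i'}$ were within $\sigma/10$ of $a_i$ at both times $t-2h$ and $t-h$. Then $D_{i'}(h,t-h)\le1.21\sigma$ and $|r-a_{i'}(t-h)|\ge0.74\sigma$, so $i'$ would not cover $r$. Hence the two anchors are more than $\sigma/10$ apart at one of these times. On the other hand, they are at most $5kh$ apart throughout $[t-2h,t]$, because $i'$ covers $r$.

Starting at that time, follow the two anchors until they have together traveled $\sigma/20$. This takes time less than $h$, since anchor $i$ alone travels at least $0.99\sigma$ in time $h$. During this period their distance lies in
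$$[\sigma/20,\,5kh]\subseteq[h/18000,\,5kh].$$
Charge the tick to this movement. For a given pair $(i,i')$ and a given instant, only $O(\log k)$ levels satisfy the distance condition, and each contributes at most three ticks. The total is $O(\log k)\sum_{i,i'}(P_i+P_{i'})=O(mP\log k)$. ■

**THEOREM 4.1.** *Let $\gamma$ be a sufficiently large absolute constant. In every metric space, for all $m\ge1$ and $k\ge2$, and with the servers starting at a common point, the cost of BSR on every input is $O(m^2\log k)\cdot C_{\rm OPT}$.*

*Proof.* None of the constants so far depends on $\gamma$. By Lemmas 4.7 and 4.8, a sufficiently large absolute constant $Q$ gives $G_i\le O(\log k)B_i+(G_i+E_i)/3$. Therefore
$$\sum_iG_i\le O(\log k)\sum_iB_i+\frac E2,\qquad\sum_iK_i=O\Big(E+\log k\sum_iB_i\Big).$$
Substituting the first bound into (4.3), and using (4.1) and Lemma 4.3, we obtain
$$E\le2U+O(\log k)\sum_iB_i=O(\gamma m^2\log k)\,(C_{\rm OPT}+\omega).$$
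Since $b^2=\gamma^2m^2$, Lemma 4.2 now gives
$$\omega\le43\,C_{\rm OPT}+O(1/\gamma)\,(C_{\rm OPT}+\omega).$$
For large $\gamma$ this implies $\omega=O(C_{\rm OPT})$.

It follows that $P=O(m)\,C_{\rm OPT}$. It also follows that each of $U$, $E$, $\sum_iG_i$, $\sum_iK_i$, and $\log k\sum_iB_i$ is $O(m^2\log k)\,C_{\rm OPT}$. The cost of BSR is at most $P$ plus the costs of Rules 1 and 2, which are bounded by Lemmas 4.9 and 4.8. ■
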